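# Single-Step Policy Optimization is Quadratically Easier than Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-Order Optimization (ZOO) minimizes a function from its values at points. Single-step Policy Optimization (PO) works with its averages under distributions. Qiu et al. (2025) showed that the two share an objective and a gradient estimator. We determine whether the two kinds of feedback are equally informative for convex objectives.

Suppose each query returns, to inverse-polynomial accuracy, the average of a Lipschitz convex function on $\mathbb R^d$ under a policy supported on $K$ points. For target error $\epsilon\ge d^{-1/2}$, we prove that the randomized query complexity is
$$\tilde\Theta\Big(\frac d\epsilon+\frac d{K\epsilon^2}\Big).$$
For unrestricted policies it is $\tilde\Theta(d\min\{1/\epsilon,d\})$, also at smaller errors. Policy values therefore improve quadratically on point values in $1/\epsilon$, however the point values are reused. The advantage disappears for smooth objectives.

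The lower bound rests on a hypercontractive inequality for minors of random matrices. It also determines, up to logarithmic factors, the two-party communication complexity of convex optimization, a problem introduced by Tsitsiklis and Luo (1987).

## 1. Introduction

Zeroth-Order Optimization (ZOO) is used when an objective $F$ can be evaluated but not differentiated. Most methods perturb the parameters at random and so optimize a smoothed objective $F_\mu$ (Nesterov & Spokoiny, 2017). Qiu et al. (2025) identified $F_\mu$ with the value of a policy in single-step Policy Optimization (PO), and the finite-difference estimator with REINFORCE. This led them to two techniques: an averaged baseline, which estimates the policy value, and the reuse of past queries.

Their equivalence concerns one objective and one estimator. It leaves open how much an optimizer gains by observing the value of a policy, and whether baselines and reuse can recover that gain from point values. It also leaves open whether policies richer than Gaussian perturbations would gain more.

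Our **first** contribution answers these questions for convex objectives (Sec. 3.1). For Lipschitz objectives in high dimension, the complexity is $\tilde\Theta(d/\epsilon)$ policy values, against $\tilde\Theta(d/\epsilon^2)$ point values. We determine the whole interpolation in terms of the support size $K$ of the policy. We also determine the complexity of PO at every Hölder smoothness (Thm. 3.1).

Our **second** contribution is the lower bound for arbitrary policies (Sec. 3.2). A policy value depends on $F$ everywhere, so arguments that hide information away from the query points do not directly apply. We instead prove that two parties minimizing the sum of their objectives must exchange $\tilde\Omega(d\min\{1/\epsilon,d\})$ bits, whatever their messages mean (Thm. 3.2). To our knowledge, earlier lower bounds growing polynomially in $1/\epsilon$ for this problem restricted the form of the algorithm or the number of rounds.

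Our **third** contribution is an algorithm attaining these bounds (Sec. 4). It observes only averaged baselines, two per iteration. With $K\approx1/\epsilon$ it observes $O(d/\epsilon)$ numbers, which involve $O(d/\epsilon^2)$ function evaluations in total. Both counts are optimal up to logarithms when $\epsilon\ge d^{-1/2}$.

Earlier work is discussed in Appx. A.

## 2. Preliminaries

**Problem Setup.** For $\nu\in[0,1]$, let $\mathcal F_\nu$ be the class of convex, 1-Lipschitz functions $F:\mathbb R^d\to\mathbb R$ that have a minimizer $\theta^*$ in the Euclidean unit ball $\mathbb B$ and satisfy
$$\|g-g'\|\le2\|x-x'\|^\nu\qquad\text{for all }x\ne x',\ g\in\partial F(x),\ g'\in\partial F(x').\tag{1}$$
Condition (1) is automatic for $\nu=0$, and $\nu=1$ is the smooth case. An *$\epsilon$-solution* is a point $\theta$ with $F(\theta)\le F(\theta^*)+\epsilon$.

**Policy Optimization.** A single-step policy is a probability measure $\pi$ on $\mathbb R^d$ with finite first moment. Its value is $J(\pi)=\mathbb E_{x\sim\pi}F(x)$. An *oracle of tolerance $\tau$* is any map $\hat J$ with
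$$|\hat J(\pi)-J(\pi)|\le\tau\,(1+\mathbb E_\pi\|x\|).\tag{2}$$
The last factor prevents an algorithm from gaining precision by rescaling its queries.

Let $N_K$ be the least number of queries with which a randomized adaptive algorithm, using policies supported on at most $K$ points, finds an $\epsilon$-solution with probability at least $2/3$. It must do so for every $F\in\mathcal F_\nu$ and every oracle satisfying (2). For $K=\infty$, all policies are allowed. Memory and computation are unrestricted, and all maps are assumed measurable.

**Zeroth-Order Optimization.** ZOO is the case $K=1$. It includes every method that reads individual function values, with any baseline and any amount of query reuse. An averaged baseline over $K$ points, observed without its summands, is one query with support size $K$.

**Communication.** Alice holds $F^A$ and Bob holds $F^B$. Both functions are convex and 1-Lipschitz, and $F^A+F^B\in\mathcal F_\nu$. The parties have public randomness, unlimited local computation and unlimited rounds. Let $\mathrm{CC}$ be the least worst-case number of bits with which they find an $\epsilon$-solution with probability at least $2/3$. The output is a function of the transcript and the public randomness.

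**Conventions.** In Sec. 3 we assume $d\ge d_0$, $\epsilon\le\epsilon_0$ and $0<\tau\le(\epsilon/d)^{C_0}$, for suitable absolute constants $d_0,\epsilon_0,C_0$. The letters $c,C$ denote positive absolute constants. The notation $\tilde\Theta$ hides powers of $\log(1/\tau)$.

## 3. A Complexity Framework for Zeroth-Order and Policy Optimization

We first state the main theorem (Sec. 3.1), then the two lower bounds behind it (Sec. 3.2 and Sec. 3.3).

### 3.1 Separation of Complexities in ZOO and PO

The two kinds of feedback compare as follows (proof in Appx. C.7).

**Theorem 3.1 (Query Complexity).**

*(I) For $\nu=0$, $\epsilon\ge d^{-1/2}$ and every $K\in\{1,2,\dots,\infty\}$,*
$$N_K=\tilde\Theta\Big(\frac d\epsilon+\frac d{K\epsilon^2}\Big).$$

*(II) For every $\nu\in[0,1]$,*
$$N_\infty=\tilde\Theta\big(d\min\{\epsilon^{-1/(1+\nu)},d\}\big).$$

*(III) For $\nu=0$, $N_1=\tilde\Theta(d\min\{\epsilon^{-2},d\})$. For $\nu=1$, $N_1=\tilde\Theta(N_\infty)$.*

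**Remark.** At $\epsilon=d^{-1/2}$, a Lipschitz objective requires about $d^2$ point values and about $d^{3/2}$ policy values. For smooth objectives, the equivalence of Qiu et al. extends to query complexity: no policy saves more than logarithmic factors. The rate for $N_1$ at $\nu=0$ is known (Appx. A) and is included for comparison.

### 3.2 Arbitrary Policies as Communication Protocols

The value of a policy is linear in $F$. Two parties can therefore answer a query about $F^A+F^B$ by sending one number each. This reduces the lower bound to a question about communication (proof in Appx. C.4).

**Theorem 3.2 (Communication Complexity).** *Let $\nu\in[0,1]$ and $R=\min\{\epsilon^{-1/(1+\nu)},d\}$. Then*
$$c\,\frac{dR}{\log R}\ \le\ \mathrm{CC}\ \le\ C\,N_\infty\log(1/\tau).$$

**Remark.** Together with Thm. 3.1(II), this shows that $\mathrm{CC}$ equals $dR$ up to powers of $\log(d/\epsilon)$. Exchanging policy values is thus a nearly optimal protocol, even when each party knows its own function completely.

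### 3.3 Policies with Small Support

The second lower bound limits what averaging over $K$ points can save (proof in Appx. C.5).

**Theorem 3.3 (Small Support).** *For $\nu=0$ and finite $K$,*
$$N_K\ge c\,\frac{d\min\{\epsilon^{-2},d\}}{K\log(1/\tau)}.$$

**Remark.** The algorithm may keep its entire history. Hence no baseline or replay scheme brings the number of point queries down to the PO rate.

## 4. Zeroth-Order Optimization with Averaged Queries

**Algorithm 1: ZOO with Averaged Queries**

**Input:** radius $\delta\in(0,1]$, curvature parameter $H$, support size $K$, horizon $T$, tolerance $\tau$.

**Initialize:** $\theta_0=z_0=0$, $\mu=\delta/\sqrt d$, $\lambda=\sqrt\tau$, $a_t=\frac{t+1}{24dH}$, $\Gamma_t=\sum_{s=0}^{t-1}a_s$.

**For** $t=0,\dots,T-1$:

1. Set $y_t=(\Gamma_t\theta_t+a_tz_t)/\Gamma_{t+1}$.
2. Sample independent $u_t,w_1,\dots,w_K\sim\mathcal N(0,I_d)$.
3. Query the uniform policy on $\{y_t+\mu w_j\}_{j=1}^K$ and its translate by $\lambda u_t$. Call the answers $b_t$ and $b_t'$.
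4. Let $c_t$ be $(b_t'-b_t)/\lambda$, clipped to $[-\|u_t\|,\|u_t\|]$.
5. Set $\theta_{t+1}=y_t-\frac{c_t}{4H}u_t$ and $z_{t+1}=\mathrm{Proj}_{\mathbb B}(z_t-a_tc_tu_t)$.

**Output:** $\theta_T$.

### 4.1 Algorithm Design

**Averaged Queries.** The usual estimator uses the same random vector to smooth $F$ and to probe its gradient. Algo. 1 smooths with $w_1,\dots,w_K$ and probes with $u_t$. One difference of averages then gives a directional derivative of a minibatch gradient, whose variance decreases as $1/K$.

**Average Curvature.** Let $F_\mu(\theta)=\mathbb EF(\theta+\mu w)$. For $\nu=0$, the largest eigenvalue of $\nabla^2F_\mu$ can have order $\sqrt d/\delta$, but the average eigenvalue is at most $2/\delta$. A step in a random direction pays for the average. Acceleration then needs only $O(d/\delta)$ iterations once $K\ge1/\delta$.

### 4.2 Convergence

Both statements below are proved in Appx. C.6.

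**Theorem 4.1 (Convergence).** *Let $F\in\mathcal F_\nu$ and $S=2d\delta^{\nu-1}$. If $H\ge S$, $T\ge S$ and $0<\tau\le T^{-12}$, then Algo. 1 satisfies*
$$\mathbb EF(\theta_T)-F(\theta^*)\le2\delta^{1+\nu}+\frac{41dH}{T^2}+\frac{T\delta^{2\nu}}{KH}.$$

**Corollary 4.2 (Query Bounds).** *Under the conventions of Sec. 2,*
$$N_K\le Cd\big(\epsilon^{-1/(1+\nu)}+K^{-1}\epsilon^{-2/(1+\nu)}\big).$$
*For $\nu=1$, also $N_1\le Cd/\sqrt\epsilon$.*

**Remark.** These bounds have no logarithmic factors. Whenever $\epsilon^{-1/(1+\nu)}\le d$, empirical versions of an isotropic Gaussian policy are nearly optimal among all policies.

## 5. Conclusion

For smooth convex objectives, point values and policy values have the same query complexity up to logarithms. For nonsmooth objectives, policy values improve the dependence on the error from $\epsilon^{-2}$ to $\epsilon^{-1}$. Averages over $1/\epsilon$ points achieve this improvement. Neither richer policies nor arbitrary two-party communication can improve on it by more than logarithmic factors.

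## References

- Allen-Zhu, Z. and Orecchia, L. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.
- Dereziński, M., Epperly, E. N., and Meyer, R. A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- Duchi, J., Bartlett, P., and Wainwright, M. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- Gasnikov, A. et al. The power of first-order smooth optimization for black-box non-smooth problems. *ICML*, 2022.
- Kerger, P. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
- Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
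- Lan, G. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.
- Macdonald, I. G. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.
- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Qiu, J., Xie, Z., Yan, X., Yang, Y., and Shu, Y. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460, 2025.
- Shamir, O. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 2017.
- Sherstov, A. and Storozhenko, A. The communication complexity of approximating matrix rank. *FOCS*, 2024.
- Traub, J., Wasilkowski, G., and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.
- Tsitsiklis, J. and Luo, Z.-Q. Communication complexity of convex optimization. *J. Complexity*, 1987.
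- Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.
- Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.
- Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
- Zhang, H. et al. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint, 2026.

## A. Related Work

**Point Queries.** For Lipschitz convex objectives, $O(d/\epsilon^2)$ values suffice (Shamir, 2017), as do $\tilde O(d^2)$ (Lee et al., 2018). Kerger (2026) proved a nearly quadratic lower bound for deterministic algorithms with exact values, and Zhang et al. (2026) treat randomized algorithms. We claim no novelty for the case $K=1$ of Thm. 3.3. Our short proof at positive tolerance uses the same kind of instance, a maximum of linear functions, and the idea of tracking posterior means from the latter work.

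**Averaged Queries.** Comparing point values with general linear measurements is a classical theme (Traub et al., 1988). Accelerated smoothing needs $O(d^{1/4}/\epsilon)$ gradients of a smoothed objective (Duchi et al., 2012; Gasnikov et al., 2022). This gives $O(d^{5/4}/\epsilon)$ policy values, which beats point queries only when $\epsilon\ll d^{-1/4}$. Cor. 4.2 removes the extra $d^{1/4}$. Its proof combines smoothing with the trace-dependent analysis of random directions (Yue et al., 2023) and standard acceleration arguments (Lan, 2012; Allen-Zhu & Orecchia, 2017).

**Communication and Linear Systems.** Tsitsiklis and Luo (1987) left a gap between linear and quadratic dependence on $d$ for general convex functions. Arjevani and Shamir (2015) proved a bound of $\Omega(1/\epsilon)$ rounds under a structural assumption on local computation. Vempala et al. (2020) proved quadratic bit lower bounds for solving linear systems exactly. Lower bounds that depend on the condition number are known for matrix-vector queries (Braverman et al., 2020; Dereziński et al., 2026). Thm. B.3 allows arbitrary messages.

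Our proof follows the generalized discrepancy method. Klartag and Regev (2011) used hypercontractivity for a communication problem with continuous inputs. Sherstov and Storozhenko (2024) used dual witnesses for linear algebra over finite fields.

## B. Theoretical Analysis

This section states the results behind Thm. 3.2. For an $m\times m$ matrix $X$, let $\Lambda^kX$ be its matrix of minors $(\det X_{IJ})_{|I|=|J|=k}$. It represents $X$ on the exterior power $\Lambda^k\mathbb C^m$, and $\Lambda^k(XY)=\Lambda^kX\,\Lambda^kY$. This representation of the unitary group $\mathrm U(m)$ is irreducible.

**Theorem B.1 (Hypercontractivity for Minors).** *Let $G$ be an $m\times m$ matrix of independent standard complex Gaussians. For every $p\ge2$ and every coefficient matrix $Q$,*
$$\Big\|\sum_{|I|=|J|=k}Q_{IJ}\det G_{IJ}\Big\|_{L^p}^2\le(p-1)\,p\cdots(p+k-2)\;\|Q\|_F^2.$$

**Remark.** The proof is in Appx. C.1. Equality holds at $p=2$. The classical Bonami–Nelson inequality gives the constant $(p-1)^kk!$. For $p\ge k$, Thm. B.1 saves a factor of at least $k!/2^k$. This saving turns a lower bound of order $m$ into one of order $mk$.

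**Corollary B.2 (Large Sets of Unitaries).** *Let $p=m/1000\ge2$ and $1\le k\le p$. If $U$ is Haar distributed on $\mathrm U(m)$ and $\mathbb P(U\in\mathcal A)\ge e^{-pk}$, then*
$$\big\|\mathbb E[\Lambda^kU\mid U\in\mathcal A]\big\|_F\le e^{-k}.$$

**Theorem B.3 (Two-Party Linear Systems).** *Let $20\le k\le m/1000$ and $\rho=1-1/k$. Give Alice and Bob independent Haar unitaries $A,B\in\mathrm U(m)$, and let*
$$x^*=(I-\rho^2BA)^{-1}e_1.$$
*Every public-coin protocol whose output satisfies $\mathbb E\|\hat x-x^*\|^2\le2^{-13}/k$ uses at least $mk/2000$ bits.*

**Remark.** The proofs are in Appx. C.2 and C.3. Passing a vector back and forth $\tilde O(k)$ times solves this system. Thm. B.3 shows that no encoding does substantially better.

## C. Proofs

Let $\iota_a$ be the adjoint of $\psi\mapsto e_a\wedge\psi$, and let $\iota_g=\sum_ag_a\iota_a$ for $g\in\mathbb C^m$. We use the standard identities
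$$\iota_g(e_1\wedge\psi)+e_1\wedge\iota_g\psi=g_1\psi,\qquad\|\iota_g\|_{\rm op}\le\|g\|,\qquad\sum_a\|\iota_a\psi\|^2=j\|\psi\|^2\quad(\psi\in\Lambda^j\mathbb C^m).\tag{3}$$
We also use the heat identity. If $X$ is a centered real Gaussian vector with covariance $\Sigma$, and $\phi$ is $C^2$ with derivatives of polynomial growth, then
$$\frac{d}{ds}\mathbb E\phi(v+\sqrt sX)=\tfrac12\,\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\phi(v+\sqrt sX)\big).\tag{4}$$

### C.1 Proof of Thm. B.1

**One Gaussian step.** Let $h(s)=\mathbb E\|v+\sqrt sX\|^p$ and $\kappa=\operatorname{tr}\Sigma+(p-2)\|\Sigma\|_{\rm op}$. By (4) and Hölder's inequality,
$$h'(s)\le\tfrac p2\,\kappa\,\mathbb E\|v+\sqrt sX\|^{p-2}\le\tfrac p2\,\kappa\,h(s)^{1-2/p}.$$
Integrating gives
$$\big(\mathbb E\|v+X\|^p\big)^{2/p}\le\|v\|^2+\operatorname{tr}\Sigma+(p-2)\|\Sigma\|_{\rm op}.\tag{5}$$

**Revealing the rows.** Let $g_1,\dots,g_m$ be the rows of $G$. Set $\Psi^0_I=\sum_JQ_{IJ}e_J$ when $|I|=k$, and $\Psi^0_I=0$ otherwise. Here $e_J$ is the basis wedge indexed by $J$. For $I\subseteq\{i+1,\dots,m\}$, define
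$$\Psi^i_I=\Psi^{i-1}_I+\iota_{g_i}\Psi^{i-1}_{I\cup\{i\}}\in\Lambda^{|I|}\mathbb C^m.$$
If $I=\{i_1<\dots<i_k\}$, then $\iota_{g_{i_k}}\cdots\iota_{g_{i_1}}e_J=\det G_{IJ}$. Hence $\Psi^m_\emptyset=\sum Q_{IJ}\det G_{IJ}$.

Define weights by $\omega_0=1$ and $\omega_{j+1}=(p-1+j)\,\omega_j$, and let
$$Z_i^2=\sum_{I\subseteq\{i+1,\dots,m\}}\omega_{|I|}\|\Psi^i_I\|^2.$$
Condition on $g_1,\dots,g_{i-1}$. Then $Z_i=\|v+X\|$, where
$$v=\big(\sqrt{\omega_{|I|}}\,\Psi^{i-1}_I\big)_I,\qquad X=\big(\sqrt{\omega_{|I|}}\,\iota_{g_i}\Psi^{i-1}_{I\cup\{i\}}\big)_I,$$
and $I$ ranges over subsets of $\{i+1,\dots,m\}$. Regard $X$ as a real Gaussian vector. By (3), its covariance satisfies
$$\operatorname{tr}\Sigma=\sum_I\omega_{|I|}(|I|+1)\|\Psi^{i-1}_{I\cup\{i\}}\|^2,\qquad\|\Sigma\|_{\rm op}\le\sum_I\omega_{|I|}\|\Psi^{i-1}_{I\cup\{i\}}\|^2.$$
The right side of (5) is therefore at most
$$\|v\|^2+\sum_I\omega_{|I|+1}\|\Psi^{i-1}_{I\cup\{i\}}\|^2=Z_{i-1}^2.$$
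Thus $\mathbb EZ_i^p\le\mathbb EZ_{i-1}^p$. The theorem follows because $Z_m=|\Psi^m_\emptyset|$ and $Z_0^2=\omega_k\|Q\|_F^2$. ∎

### C.2 Proof of Cor. B.2

Write the polar decomposition $G=UP$. The factor $U$ is Haar distributed and independent of $P$. The law of $P$ is invariant under unitary conjugation, so Schur's lemma gives $\mathbb E\Lambda^kP=\alpha I$ for a scalar $\alpha$.

Taking traces and applying the AM–GM and Jensen inequalities,
$$\alpha\ge\mathbb E(\det P)^{k/m}\ge\exp\big(\tfrac km\,\mathbb E\log|\det G|\big).$$
By Gram–Schmidt, $|\det G|^2$ is a product of independent $\mathrm{Gamma}(j,1)$ variables, $j=1,\dots,m$. The $j$th has expected logarithm at least $\log j-1$. Hence $\mathbb E\log|\det G|^2\ge m(\log m-2)$, and $\alpha\ge(\sqrt m/e)^k$.

Let $q(X)=\sum Q_{IJ}\det X_{IJ}$ with $\|Q\|_F=1$. Since $\mathbb E[q(G)\mid U]=\alpha\,q(U)$, Jensen's inequality and Thm. B.1 give
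$$\|q(U)\|_{L^p}\le\big(e\sqrt{(p+k)/m}\big)^k\le e^{-2k}.$$
The last step uses $(p+k)/m\le1/500<e^{-6}$. By Hölder's inequality,
$$\big|\mathbb E[q(U)\mid U\in\mathcal A]\big|\le\mathbb P(U\in\mathcal A)^{-1/p}\,e^{-2k}\le e^{-k}.$$
Taking the supremum over $Q$ completes the proof. ∎

### C.3 Proof of Thm. B.3

We construct a vector $Y$ that is correlated with $x^*$ but almost uncorrelated with the output of any short protocol.

The matrix $M=BA$ is Haar distributed. Write $\chi_a=\operatorname{tr}\Lambda^aM$ and $\langle v,w\rangle=v^\dagger w$. Let $Y$ be the coefficient of $t^k$ in $\operatorname{adj}(I-tM)\,e_1$. Expanding $\operatorname{adj}(I-tM)=\det(I-tM)\sum_jt^jM^j$ gives the Faddeev–LeVerrier formula
$$Y=\sum_{a=0}^k(-1)^a\chi_a\,M^{k-a}e_1.\tag{6}$$

**Step 1: $Y$ is linear in $\Lambda^kM$.** Fix $w\in\mathbb C^m$ and let $E_s=I+s\,e_1w^\dagger$. Then
$$\det(E_s-tM)=\det E_s\sum_a(-t)^a\operatorname{tr}\big(\Lambda^a(E_s^{-1})\,\Lambda^aM\big).$$
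Differentiate at $s=0$. The left side gives $w^\dagger\operatorname{adj}(I-tM)e_1$. The derivative of $\det E_s$ is $\bar w_1$, and that of $\Lambda^a(E_s^{-1})$ is $\psi\mapsto-e_1\wedge\iota_{\bar w}\psi$. Comparing coefficients of $t^k$ and using (3),
$$\langle w,Y\rangle=(-1)^k\operatorname{tr}\big(D_w\,\Lambda^kB\,\Lambda^kA\big),\qquad D_w\psi=\iota_{\bar w}(e_1\wedge\psi),\qquad\|D_w\|_{\rm op}\le\|w\|.\tag{7}$$
Schur orthogonality and (3) now give
$$\mathbb E\|Y\|^2=\frac{\sum_i\|D_{e_i}\|_F^2}{\binom mk}=\frac{(k+1)\binom{m-1}k}{\binom mk}\le k+1.\tag{8}$$

**Step 2: $Y$ is correlated with $x^*$.** We have $x^*=\sum_{j\ge0}\rho^{2j}M^je_1$. The law of $M$ is invariant under multiplication by a phase, and $Y$ is homogeneous of degree $k$ in $M$. So only $j=k$ contributes to $\mathbb E\langle x^*,Y\rangle$. By (6) and conjugation invariance,
$$\mathbb E\langle x^*,Y\rangle=\frac{\rho^{2k}}m\sum_{a=0}^k(-1)^a\,\mathbb E\big[\chi_a\,\overline{\operatorname{tr}M^a}\big].$$
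The term $a=0$ in the sum equals $m$. For $1\le a\le m$, the power sum has the Schur expansion
$$\operatorname{tr}M^a=\sum_{r=0}^{a-1}(-1)^rs_{(a-r,1^r)}(M)$$
(Macdonald, 1995). These Schur functions are distinct irreducible characters, hence orthonormal, and $\chi_a=s_{(1^a)}$. Each term with $a\ge1$ therefore equals $-1$, and
$$\mathbb E\langle x^*,Y\rangle=\rho^{2k}(1-k/m)\ge1/32.$$

Since $\|x^*\|\le k$, projecting $\hat x$ onto the ball of radius $k$ does not increase its error. We may thus assume $\|\hat x\|\le k$. By (8) and Cauchy–Schwarz,
$$|\mathbb E\langle\hat x,Y\rangle|\ge\frac1{32}-\sqrt{\frac{2^{-13}(k+1)}k}\ge\frac1{64}.\tag{9}$$

**Step 3: Short protocols are not correlated with $Y$.** Let $p=m/1000$, and suppose that the protocol uses $n\le(p-2)k$ bits. Fix its public coins. The transcripts partition the inputs into at most $2^n$ rectangles $\mathcal A\times\mathcal B$, and $\hat x$ is constant on each.

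Rectangles of measure below $2^{-n}e^{-2k}$ have total measure at most $e^{-2k}$. By (8), they contribute at most $k\sqrt{k+1}\,e^{-k}$ to $|\mathbb E\langle\hat x,Y\rangle|$.

On any other rectangle, both sides have measure at least $e^{-pk}$, and $A$ and $B$ remain independent. By (7) and Cor. B.2,
$$\big|\mathbb E[\langle\hat x,Y\rangle\mid\mathcal A\times\mathcal B]\big|\le k\,\big\|\mathbb E[\Lambda^kB\mid\mathcal B]\big\|_F\,\big\|\mathbb E[\Lambda^kA\mid\mathcal A]\big\|_F\le ke^{-2k}.$$
Averaging over rectangles and coins gives
$$|\mathbb E\langle\hat x,Y\rangle|\le k\sqrt{k+1}\,e^{-k}+ke^{-2k}<1/64$$
for $k\ge20$. This contradicts (9), so $n>(p-2)k\ge mk/2000$. ∎

### C.4 Proof of Thm. 3.2

**Upper bound.** The parties run a query algorithm on $F-F(0)$, where $F=F^A+F^B$, using public coins. For a query $\pi$, each party $P$ sends
$$\frac{\mathbb E_\pi F^P-F^P(0)}{1+\mathbb E_\pi\|x\|}\in[-1,1],$$
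rounded to within $\tau/2$. The rescaled sum is an oracle satisfying (2). Each query costs $O(\log(1/\tau))$ bits.

**Lower bound.** We use an optimization protocol to solve the system of Thm. B.3 by iterative refinement. Set
$$m=\lfloor d/4\rfloor,\qquad k=\big\lfloor\min\{\epsilon^{-1/(1+\nu)}/32,\ m/1000\}\big\rfloor,\qquad\rho=1-1/k.$$
Our conventions ensure $k\ge20$. Identify $4m$ real coordinates with pairs $(x,y)\in\mathbb C^m\times\mathbb C^m$, and ignore any remaining coordinates. The map $W(x,y)=(By,Ax)$ is unitary, so $\|(I-\rho W)^{-1}\|_{\rm op}\le k$.

Let $\phi(v)=\int_0^{\|v\|}\min\{s^\nu,1\}\,ds$. This function is convex and 1-Lipschitz. We check that it satisfies (1) for $\nu>0$. Its gradient is the projection of $\|v\|^{\nu-1}v$ onto the unit ball. For $\|v\|\ge\|v'\|$, the triangle inequality gives
$$\big\|\|v\|^{\nu-1}v-\|v'\|^{\nu-1}v'\big\|\le2\min\{\|v\|^\nu,\ \|v\|^{\nu-1}\|v-v'\|\}\le2\|v-v'\|^\nu.$$

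The parties maintain a public pair $(x,y)$ and a counter $s$, all initially zero. Alice knows the residual $r_A=y-\rho Ax$, and Bob knows $r_B=x-\rho By-e_1$. They maintain the invariant
$$\|r_A\|,\ \|r_B\|\le2^{-s},$$
which implies $\|x-x^*\|\le\sqrt2\,k\,2^{-s}$.

In each stage they set $\beta=2k\,2^{-s}$ and run the optimization protocol, with fresh coins, on
$$F^A(x',y')=\tfrac14\phi(y'-\rho Ax'+r_A/\beta),\qquad F^B(x',y')=\tfrac14\phi(x'-\rho By'+r_B/\beta).$$
The inner linear maps have norm at most $\sqrt2$, so the sum is 1-Lipschitz and satisfies (1). It vanishes at a point of norm at most $\sqrt2\,k\,2^{-s}/\beta\le1$. Hence it belongs to $\mathcal F_\nu$.

Our choice of $k$ gives $8\epsilon\le(4k)^{-(1+\nu)}$. At an $\epsilon$-solution, both arguments of $\phi$ therefore have norm at most $1/(4k)$. Each party sends one bit to report whether its argument meets this bound. If both do, they add $\beta(x',y')$ to $(x,y)$ and increase $s$ by one. The new residuals have norm at most $\beta/(4k)$, which preserves the invariant. Otherwise they change nothing.

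Conditional on the past, each stage succeeds with probability at least $2/3$. By a Chernoff bound, after $C\log k$ stages we have $\|x-x^*\|^2\le2^{-14}/k$, except with probability $2^{-16}k^{-3}$. Let $\hat x$ be the projection of $x$ onto the ball of radius $k$. Then
$$\mathbb E\|\hat x-x^*\|^2\le2^{-14}/k+4k^2\cdot2^{-16}k^{-3}=2^{-13}/k.$$
Thm. B.3 gives $C(\mathrm{CC}+2)\log k\ge mk/2000$. Since $k=\Theta(R)$, the lower bound follows. ∎

### C.5 Proof of Thm. 3.3

A query supported on $K$ points can be answered within (2) from $K$ point queries. So $N_K\ge N_1/K$, and it suffices to treat $K=1$.

**The instance.** Let $k=\lfloor\min\{1/(16\epsilon^2),c_0d\}\rfloor$ and $\gamma=1/(2\sqrt k)$, so that $\epsilon\le\gamma/2$. Draw $v_1,\dots,v_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and set
$$F(x)=\max\Big\{\max_i\langle v_i,x\rangle,\ \|x\|-2,\ -\gamma\Big\}.$$
For a small constant $c_0$ and large $d$, the matrix $V$ with rows $v_i$ has all $k$ singular values at least $1/2$ with probability at least $0.9$ (Vershynin, 2018, Thm. 4.6.1). In that event $Vx=-\gamma\mathbf 1$ has a solution in $\mathbb B$. Then $F\in\mathcal F_0$ and $\min F=-\gamma$.

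An $\epsilon$-solution then has norm at most 2 and inner product at most $-\gamma/2$ with every $v_i$. Let $w$ be the algorithm's output scaled to unit length, with $w=e_1$ if the output is zero. On success, $|\langle\sum_iv_i,w\rangle|\ge\sqrt k/8$. With the oracle defined next, we may therefore fix the coins so that
$$\mathbb E\Big\langle\sum_iv_i,w\Big\rangle^2\ge k/128.\tag{10}$$

**The oracle.** At a query $x$, go through the thresholds $1-\tau,1-2\tau,\dots$. At each threshold, ask for $i=1,\dots,k$ in turn whether $\langle v_i,x\rangle/(1+\|x\|)$ reaches it. Stop at the first positive answer. The final threshold determines $F(x)$ within (2).

Each query has at most $3k/\tau$ outcomes. After $N$ queries, the record $\Pi$ of all answers has at most $e^L$ possible values, where $L=N\log(3k/\tau)$.

Each question concerns one vector. The vectors therefore remain independent given the answers, and each answer changes only one posterior mean. Writing $\bar v_i=\mathbb E[v_i\mid\Pi]$, orthogonality of martingale increments gives $\mathbb E\|\sum_i\bar v_i\|^2=\sum_i\mathbb E\|\bar v_i\|^2$. Conditional independence then yields
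$$\mathbb E\Big\langle\sum_iv_i,w\Big\rangle^2\le\sum_i\mathbb E\|\bar v_i\|^2+\sum_i\mathbb E\langle v_i,w\rangle^2.\tag{11}$$

**Counting records.** Suppose that $\mathbb E_Ve^{h(V,\sigma)}\le1$ for every fixed record $\sigma$. Summing over $\sigma$ and applying Jensen's inequality gives $\mathbb Eh(V,\Pi)\le L$. Since each $\sqrt d\,v_i$ is 1-subgaussian, this applies to both
$$h=d\sum_i\big(\langle v_i,\bar v_i\rangle-\tfrac12\|\bar v_i\|^2\big)\qquad\text{and}\qquad h=\sum_i\big(\tfrac d4\langle v_i,w\rangle^2-\tfrac12\log2\big).$$
The two sums in (11) are thus at most $2L/d$ and $(4L+2k)/d$. With (10) and $d\ge512$, we obtain $L\ge kd/1536$. Finally, $\log(3k/\tau)=O(\log(1/\tau))$ by our conventions. ∎

### C.6 Proofs of Thm. 4.1 and Cor. 4.2

**Smoothing.** The function $F_\mu$ is smooth, convex and 1-Lipschitz. Fix $\theta$ and $g_0\in\partial F(\theta)$. For $0\le r\le2$ we have $\mathbb E\|\mu w\|^r\le\delta^r$. Convexity, (1) and Gaussian integration by parts then give
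$$0\le F_\mu(\theta)-F(\theta)\le2\delta^{1+\nu},\qquad\operatorname{tr}\nabla^2F_\mu(\theta)=\frac1\mu\mathbb E\langle\nabla F(\theta+\mu w)-g_0,w\rangle\le S.\tag{12}$$
In particular, $0\preceq\nabla^2F_\mu\preceq SI$.

Fix an iteration, condition on the past, and drop the index $t$ from $y_t$ and $u_t$. Put
$$g=\nabla F_\mu(y),\qquad\hat g=\frac1K\sum_j\nabla F(y+\mu w_j).$$
These gradients exist almost surely, and $\mathbb E\hat g=g$. Comparing each summand with a subgradient at $y$ in (1) gives $\mathbb E\|\hat g-g\|^2\le\sigma^2:=4\delta^{2\nu}/K$.

**An ideal step.** Let $\theta^+$ and $z^+$ be the updates obtained when $c_t$ is replaced by $\langle\hat g,u\rangle$. Set $h=1/(4H)$.

Condition also on $\hat g\ne0$, and write $u=\zeta\hat g/\|\hat g\|+u_\perp$. Then
$$\theta^+=y-h\zeta^2\hat g-h\zeta\|\hat g\|u_\perp.$$
Given $\zeta$, the last term is a centered Gaussian. By (4) and (12), it increases the expectation of $F_\mu$ by at most $Sh^2\zeta^2\|\hat g\|^2/2$. Apply smoothness to the middle term and use $\mathbb E\zeta^4=3$ to obtain
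$$\mathbb E[F_\mu(\theta^+)\mid\hat g]\le F_\mu(y)-h\langle g,\hat g\rangle+2Sh^2\|\hat g\|^2.$$
This also holds when $\hat g=0$. Since $S\le H$,
$$\mathbb EF_\mu(\theta^+)\le F_\mu(y)+\frac{\sigma^2-\|g\|^2}{8H}.\tag{13}$$

We have $\mathbb E_u\|\langle\hat g,u\rangle u\|^2=(d+2)\|\hat g\|^2$. The choice of $a_t$ gives $a_t^2(d+2)/2\le\Gamma_{t+1}/(8H)$. Since projection is nonexpansive,
$$\tfrac12\mathbb E\|z^+-\theta^*\|^2\le\tfrac12\|z_t-\theta^*\|^2-a_t\langle g,z_t-\theta^*\rangle+\Gamma_{t+1}\frac{\|g\|^2+\sigma^2}{8H}.\tag{14}$$
Convexity and the definition of $y$ give
$$\Gamma_{t+1}\big(F_\mu(y)-F_\mu(\theta^*)\big)\le\Gamma_t\big(F_\mu(\theta_t)-F_\mu(\theta^*)\big)+a_t\langle g,z_t-\theta^*\rangle.\tag{15}$$
Define the potential
$$\Phi_t=\Gamma_t\big(F_\mu(\theta_t)-F_\mu(\theta^*)\big)+\tfrac12\|z_t-\theta^*\|^2.$$
By (13)–(15), an ideal step increases it in expectation by at most $\Gamma_{t+1}\sigma^2/(4H)$.

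**The actual step.** Let $\Delta_t=c_t-\langle\hat g,u\rangle$. Clipping cannot increase this error, because $\|\hat g\|\le1$. Before clipping, the error has two parts.

The first is the exact difference quotient minus $\langle\hat g,u\rangle$. It is nonnegative by convexity, and its mean given $u$ is
$$\frac{F_\mu(y+\lambda u)-F_\mu(y)}\lambda-\langle g,u\rangle\le\tfrac12\lambda S\|u\|^2.$$
The second comes from the oracle. By (2) and $\tau=\lambda^2$, its absolute value is at most
$$\lambda\Big(2+2\|y\|+\frac{2\mu}K\sum_j\|w_j\|+\lambda\|u\|\Big).$$

Clipping and $h\le1$ imply $\|y_t\|\le1+\sum_{s<t}\|u_s\|^2$, so $\mathbb E\|y_t\|\le1+Td$. Also $d\le S\le T$ and $\mathbb E\|u\|^3\le3d^{3/2}$. Taking full expectations,
$$\mathbb E\big[|\Delta_t|\,\|u_t\|\big]\le2\lambda T^3+9\lambda T^3\le11T^{-3}.$$

The function $F_\mu$ is 1-Lipschitz, and $\frac12\|\cdot-\theta^*\|^2$ is 2-Lipschitz on $\mathbb B$. Therefore
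$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+\frac{\Gamma_{t+1}\sigma^2}{4H}+11T^{-3}(h\Gamma_{t+1}+2a_t).$$
Sum over $t$, and use $\Phi_0\le1/2$ and $\Gamma_T\ge T^2/(48dH)$. This gives
$$\mathbb EF_\mu(\theta_T)-F_\mu(\theta^*)\le\frac{24dH+33}{T^2}+\frac{T\delta^{2\nu}}{KH}.$$
Since $dH\ge2$, Thm. 4.1 follows from (12). ∎

**Choice of parameters.** For finite $K$, take
$$\delta=(\epsilon/24)^{1/(1+\nu)},\qquad q=\max\{1,1/(K\delta)\},\qquad H=q^2S,\qquad T=\lceil7qd/\delta\rceil.$$
The three terms in Thm. 4.1 are at most $2\delta^{1+\nu}$, $2\delta^{1+\nu}$ and $4\delta^{1+\nu}$. Their sum is at most $\epsilon/3$. By Markov's inequality, $2T$ queries give an $\epsilon$-solution with probability at least $2/3$. For $K=\infty$, use $\lceil1/\delta\rceil$ points.

For $\nu=1$ and $K=1$, take $H=S=2d$, $T=\lceil16d/\sqrt\epsilon\rceil$ and $\delta=T^{-2}$. The expected error is at most $85d^2/T^2\le\epsilon/3$.

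In both cases $\tau\le T^{-12}$ holds when $C_0$ is large enough. This proves Cor. 4.2. ∎

### C.7 Proof of Thm. 3.1

Thm. 3.2 gives $N_K\ge N_\infty\ge cdR/(\log R\,\log(1/\tau))$. Together with Thm. 3.3, this proves all the lower bounds.

Cor. 4.2 proves the upper bounds except for the cap $\tilde O(d^2)$. For the cap we use the theorem of Lee et al. (2018): a 1-Lipschitz convex function can be minimized over $\mathbb B$ to error $\epsilon$, with constant probability, from $d^2\,\mathrm{polylog}(d/\epsilon)$ evaluations of additive accuracy $(\epsilon/d)^{O(1)}$. Repeating a constant number of times and comparing values raises the success probability to $2/3$. ∎

## D. Limitations and Broader Impact

The separation concerns the number of values observed. It matters when feedback is aggregated or must be communicated. It does not reduce the number of underlying function evaluations, since $KN_K\ge N_1$.

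The lower bounds on queries require a positive tolerance and lose a factor $\log(1/\tau)$. We do not determine the complexity with infinitely precise policy values. The lower bound on communication involves no tolerance.

The full dependence on $K$ is determined for $\nu=0$ and $\epsilon\ge d^{-1/2}$, and for $\nu=1$. It remains open at smaller errors for $\nu=0$, and for $0<\nu<1$. We treat neither nonconvex objectives nor evaluation noise beyond (2), and we report no experiments.
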